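\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\argmax}{\operatorname*{argmax}}

\title{Let the Critic Oscillate: KL Regularization Makes\\ Off-Policy Semi-Gradient Learning Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with function approximation can fail on off-policy data. We prove that Kullback-Leibler (KL) regularization of the policy repairs it, provided the output of the critic saturates. The critic takes one semi-gradient step per transition, with an arbitrary constant step size and no target network. It may oscillate forever, but its errors cancel. With $d$ linear features and $O(d)$ memory, the Bellman residual after $k$ transitions is at most twice the approximation error plus $O(\sqrt{d/k})$. This is the minimax rate of linear regression, it needs no eigenvalue condition, and it yields a policy loss linear in the horizon. For neural critics, we drive the projected Bellman residual to zero in every MDP, and we allow errors in the greedy step. With a Gaussian kernel and no tuning, the return converges almost surely to the optimum in every MDP that has a transition density. Without the regularization, the same linear critic fails on a four-state MDP for all small step sizes, even if its iterates are averaged.
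\end{abstract}

\section{Introduction}

Most value-based Reinforcement Learning (RL) algorithms train a critic by semi-gradient temporal-difference (TD) steps. This combines bootstrapping, function approximation and off-policy data, the ``deadly triad''~\cite{sutton}, and it can diverge even when the features represent every function~\cite{baird}. The known convergent variants restrict the data or the architecture, bias the solution, settle for a stationary point, or slow the regression target down until it can be fitted.

Vieillard et al.~\cite{leverage} showed that KL regularization changes what is required of a critic. The loss of the last policy depends on the \emph{average} of the evaluation errors, which can be small when no single error is. They take these errors as given, and they name two limitations: the errors are not controlled under function approximation, and the greedy step must be exact. The first is serious for a critic trained by gradient steps. Its errors come from generalization and under-training, so they are neither small nor centered.

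We show that these errors cancel anyway. The weights of a semi-gradient critic are a running sum of its TD errors. If the output saturates while the weights are left free, this sum grows only like $\sqrt k$, however the targets move. KL regularization then turns the cancellation into a near-optimal policy, and the critic never has to converge. For linear and kernel critics, this gives the statistical rate of a \emph{single} regression (Thm.~\ref{thm:linear}). To our knowledge, it is the first guarantee of global optimality for off-policy semi-gradient control with general features that needs neither a target network nor a stability condition on the data.

We also treat neural critics with an approximate greedy step (Thm.~\ref{thm:neural}), which addresses the second limitation. The same technique gives a counterpart of the convergence theorem of tabular Q-learning~\cite{watkins} on continuous state spaces, with no smoothness assumption and no schedule (Thm.~\ref{thm:universal}). Finally, an example shows that the regularization cannot be replaced by averaging the iterates afterwards (Prop.~\ref{prop:fail}).

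\section{Background and Notations}

The MDP has a standard Borel state space $\s$, a finite action set $\A$, a transition kernel $P$, a discount $\gamma\in(0,1)$ and an initial law $\nu_0$. We write $x=(s,a)\in\X=\s\times\A$. Rewards may be random and have mean $r(x)$. We scale them to lie in $[-(1-\gamma),1-\gamma]$, so that all values lie in $[-1,1]$. Let $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$ and $Pv(x)=\int v\,\mathrm dP(\cdot|x)$. The Bellman operators are $T_\pi q=r+\gamma P\langle\pi,q\rangle$ and $T_*q=r+\gamma P\max_aq$. A stationary policy $\pi$ has expected return $J(\pi)$ and normalized discounted occupancy measure $d_\pi$ on $\X$. We fix an optimal policy $\pi_*$.

Unless stated otherwise, at step $k$ a pair $x_k$ is drawn from an arbitrary fixed law $\mu$, independently of the past. The MDP then returns a reward $r_k$ and a next state $s_k'$. We write $\E_{k-1}$ for the expectation given everything that precedes $x_k$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Coverage is measured by $C=\sup_\pi\|\mathrm d d_\pi/\mathrm d\mu\|_\mu^2$. Features $\phi(x)$ belong to $\R^d$ or to a separable Hilbert space, whose inner product we write $\theta^\top\phi$, and $\E_\mu\|\phi\|^2<\infty$.

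\section{Semi-Gradient MD-VI}

\paragraph{The actor.}
We use the greedy step and the regularized backup of Mirror Descent Value Iteration (MD-VI)~\cite{geist,leverage}. Let $\pi_0$ be uniform. Before $x_k$ is drawn, the critic provides a function $q_k$ with $|q_k|\le1$. We set
\begin{equation}\label{eq:actor}
\begin{cases}
\pi_k=\argmax_\pi\big(\langle\pi,q_k\rangle-\lambda\kl(\pi\|\pi_{k-1})\big)\\
v_k=\langle\pi_k,q_k\rangle-\lambda\kl(\pi_k\|\pi_{k-1})\\
\hat\delta_k=r_k+\gamma v_k(s_k')-q_k(x_k).
\end{cases}
\end{equation}
Define $W(\Psi)=\lambda\ln\big(|\A|^{-1}\sum_ae^{\Psi(\cdot,a)/\lambda}\big)$ and $\Psi_k=q_1+\dots+q_k$. The first two lines have the closed form
\begin{equation}\label{eq:closed}
\pi_k\propto\exp(\Psi_k/\lambda),\qquad v_k=W(\Psi_{k-1}+q_k)-W(\Psi_{k-1}).
\end{equation}
We allow $\lambda=0$, in which case $W$ is the maximum over actions and $\pi_k$ is greedy for $\Psi_k$.

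The \emph{target} of step $k$ is $y_k=r+\gamma Pv_k$. The expected TD error is $\delta_k=y_k-q_k$, and $D_k=\delta_1+\dots+\delta_k$. Since $\min_aq_k\le v_k\le\max_aq_k$, we have $|y_k|\le1$ and $|\hat\delta_k|\le2$. Let $h_k=\Psi_k/k$, with $h_0=0$. Its Bellman residual, at temperature $\lambda/k$, is
\[
\rho_k=r+\gamma P\,\frac{W(\Psi_k)}{k}-h_k .
\]
The next statement is the core of Thm.~1 of~\cite{leverage}, in the form that we need. Appx.~\ref{app:prop} gives a proof.

\begin{prop}\label{prop:avg}
We have $\rho_k=D_k/k$, and
\[
J(\pi_*)-J(\pi_k)\le\frac{1}{1-\gamma}\Big(\E_{d_{\pi_*}}[\rho_k]-\E_{d_{\pi_k}}[\rho_k]+\frac{\lambda\ln|\A|}{k}\Big)
\le\frac{1}{1-\gamma}\Big(2\sqrt C\,\|\rho_k\|_\mu+\frac{\lambda\ln|\A|}{k}\Big).
\]
The inequalities hold for any bounded function $\Psi_k$, with $\pi_k\propto\exp(\Psi_k/\lambda)$.
\end{prop}

\paragraph{Linear critic.}
Let $\Theta$ be a nonempty closed convex set on which $\|\theta\|\le B$ and $\sup_x|\theta^\top\phi(x)|\le1$. Let $\F=\{\theta^\top\phi:\theta\in\Theta\}$. With a constant step size $\eta>0$ and $z_0=0$, the critic is
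\begin{equation}\label{eq:linear}
\theta_k=\operatorname{Proj}_\Theta(\eta z_{k-1}),\qquad q_k=\theta_k^\top\phi,\qquad z_k=z_{k-1}+\hat\delta_k\,\phi(x_k).
\end{equation}
This is TD(0) with a \emph{lazy} Euclidean projection: predictions use the projected weights, and updates are applied to the unprojected ones. The whole algorithm stores two vectors, $z_k$ and $\theta_1+\dots+\theta_k$. A step costs $O(d|\A|)$ operations and one projection.

\paragraph{Neural critic.}
Here the saturation is an output nonlinearity, and there is no projection. The last layer reads three groups of inputs,
\[
\phi_k(x)=\big(\phi(x),\,h_{k-1}(x),\,\psi_k(x)\big),\qquad\|\phi(x)\|\le1,\quad\|\psi_k(x)\|\le1 .
\]
They are fixed features, the current average $h_{k-1}$, and a normalized hidden layer $\psi_k$. The hidden layer can come from any architecture and any training rule, as long as it is determined before $x_k$. With $\theta_1=0$,
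\begin{equation}\label{eq:neural}
q_k=\tanh(\theta_k^\top\phi_k),\qquad\theta_{k+1}=\theta_k+\eta\,\hat\delta_k\,\phi_k(x_k).
\end{equation}
This is a semi-gradient step on the cross-entropy loss.

A sum of $k$ networks is costly to store, so for this critic we allow an \emph{approximate greedy step}. The actor stores any $\Psi_k=\Psi_{k-1}+q_k+\xi_k$ with $|\Psi_k|\le k$, where $\xi_k$ is an error. The quantities $\pi_k$, $v_k$, $h_k$ and $\rho_k$ are then defined from the stored functions, using~\eqref{eq:closed}.

\paragraph{Links to existing algorithms.}
Replacing $v_k$ by $\max_aq_k$ gives semi-gradient Q-learning. With $\lambda=0$, the backup is that of Speedy Q-learning~\cite{sql,leverage}. Replacing $v_k$ by $\langle\pi_{k-1},q_k\rangle$ gives a natural actor-critic (see Rk.~\ref{rk:ext}). Update~\eqref{eq:linear} is dual averaging~\cite{nesterov}, applied to a direction that is not a gradient. Tab.~\ref{tab:related} lists the main earlier answers to the deadly triad.

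\begin{table}[ht]
\centering\small
\caption{Off-policy control with linear function approximation.}\label{tab:related}
\begin{tabular}{lll}
\toprule
approach & requires & guarantees\\
\midrule
Q-learning~\cite{melo} & data close to the greedy policies & convergence\\
Q-learning~\cite{meyn,liu} & a special behavior policy & bounded iterates\\
averagers~\cite{gordon} & a nonexpansive architecture & convergence\\
Greedy-GQ~\cite{maei} & a second time scale & a stationary point\\
ridge penalties~\cite{zhang,lim} & a large enough penalty & a biased fixed point\\
target network, truncation~\cite{chen} & nested loops, small steps & $q_*$ up to approximation error\\
minimax residual~\cite{xie} & stored data, nonconvex optimization & loss linear in the horizon\\
\midrule
Thm.~\ref{thm:linear} & a lazy projection & loss linear in the horizon\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

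\paragraph{Analysis of the linear critic.}
The following theorem is proved in Appx.~\ref{app:linear}.

\begin{theorem}\label{thm:linear}
Consider scheme~\eqref{eq:actor} with critic~\eqref{eq:linear}. Let $e_j=\min_{f\in\F}\|y_j-f\|_\mu$ and $\varepsilon_k=\frac1k\sum_{j=1}^k(\E e_j^2)^{1/2}$. Let $\Sigma=\E_\mu[\phi\phi^\top]$ and $\N(\alpha)=\operatorname{tr}\big(\Sigma(\Sigma+\alpha I)^{-1}\big)$. For every MDP, every $\mu$, every $\eta>0$, every $\lambda\ge0$ and every $k\geq1$,
\[
\big(\E\|\rho_k\|_\mu^2\big)^{1/2}\le2\varepsilon_k+4\inf_{\alpha>0}\Big(B\sqrt\alpha+\sqrt{\frac{\N(\alpha)}{k}}\Big)+\frac{B}{\sqrt{2\eta k}} .
\]
\end{theorem}

In dimension $d$ we have $\N(\alpha)\le d$. For any $\eta\ge B^2/d$, Prop.~\ref{prop:avg} therefore gives
\begin{equation}\label{eq:cor}
\E\big[J(\pi_*)-J(\pi_k)\big]\le\frac{2\sqrt C}{1-\gamma}\Big(2\varepsilon_k+5\sqrt{\frac dk}\Big)+\frac{\lambda\ln|\A|}{(1-\gamma)k}.
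\end{equation}

\textbf{Error term.} The quantity $e_j$ is the error of an \emph{ideal} regression of $y_j$ on $\F$. The actual error of the critic does not appear. Since $v_j$ lies between $\min_aq_j$ and $\max_aq_j$, we have $y_j=T_\pi q_j$ for some policy $\pi$. So $\varepsilon_k$ is at most the usual inherent Bellman error, $\sup_{\pi,\,q\in\F}\min_{f\in\F}\|T_\pi q-f\|_\mu$.

Suppose that the features span $\R^d$ and that $\Theta=\{\theta:\sup_x|\theta^\top\phi(x)|\le1\}$. Then $\varepsilon_k=0$ in every linear MDP~\cite{jin}. With $\lambda=0$, we also have $\varepsilon_k=0$ whenever $T_*$ maps linear functions to linear functions, because $y_j=jT_*h_j-(j-1)T_*h_{j-1}$.

\textbf{Rate of convergence.} At $\gamma=0$ the problem is linear regression, for which $\sqrt{d/k}$ cannot be improved~\cite{shamir}. For kernels, the infimum has the form of the risk bound of optimally tuned ridge regression~\cite{caponnetto}, although the algorithm has no parameter $\alpha$. The smallest eigenvalue of $\Sigma$ plays no role, and a large step size removes the dependence on $B$ in~\eqref{eq:cor}.

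\textbf{Horizon term.} The bound on the residual is free of $\gamma$, so the loss is linear in the horizon. Fitted value iteration has a quadratic factor~\cite{munos}. For rewards in $[-1,1]$, $\varepsilon_k=0$ and $\lambda\ln|\A|\le1$, an expected loss $\epsilon$ is reached in one pass over $O\big(Cd\,(1-\gamma)^{-4}\epsilon^{-2}\big)$ transitions. This matches the order obtained in~\cite{xie} by solving a nonconvex minimax problem on stored data.

\begin{remark}\label{rk:ext}
(i) The proof bounds $D_k$ for any bootstrap values in $[-1,1]$. By Jensen's inequality and Hoeffding's lemma, $0\le v_k-\langle\pi_{k-1},q_k\rangle\le\frac1{2\lambda}$. So Thm.~\ref{thm:linear} holds for the natural actor-critic with an extra term $\frac1{2\lambda}$, and taking $\lambda=\sqrt K$ for a run of $K$ steps preserves the rate.
(ii) Suppose that the transitions come from one stationary trajectory with mixing coefficients $\beta(m)$. If one transition in $m$ is used, the first $k$ can be coupled with an independent sample, except with probability $k\beta(m)$~\cite{yu}. This adds at most $2k\beta(m)$ to the bound~\eqref{eq:cor} for that sample.
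\end{remark}

\paragraph{Analysis of the neural critic.}
We measure the errors of the greedy step by $\|\xi\|_+=\|\xi\|_\mu+\|P\max_a|\xi|\|_\mu$, and we write $\varepsilon'_k=\frac1k\sum_{j\le k}\|\xi_j\|_+$. The next result is proved in Appx.~\ref{app:neural}.

\begin{theorem}\label{thm:neural}
Consider critic~\eqref{eq:neural} with an approximate greedy step. Fix $k\ge1$ and $p\in(0,1)$, and let $\kappa=\sqrt{12+1/\eta}+\sqrt{96\ln(2/p)}$. With probability at least $1-p$,
\begin{equation}\label{eq:pbe}
\big\|\E_\mu[\rho_k\phi]\big\|\le\frac{\kappa}{\sqrt k}+\varepsilon_k',
\end{equation}
and, for all $B\ge0$, with $\varepsilon_k^B=\frac1k\sum_{j\le k}\min_{\|w\|\le B}\|y_j-w^\top\phi\|_\mu$,
\begin{equation}\label{eq:strong}
\|\rho_k\|_\mu\le4\varepsilon_k^B+5\varepsilon_k'+\frac{2\sqrt{\kappa(B+2)}}{k^{1/4}} .
\end{equation}
\end{theorem}

\textbf{Projected Bellman equation.} Bound~\eqref{eq:pbe} assumes nothing about the MDP. It says that $h_k$ approximately solves $\E_\mu[(T_*h-h)\phi]=0$, the equation that linear Q-learning tries to solve. This equation may have no solution in the span of the features~\cite{farias}. An average of saturated critics always solves it to any accuracy.

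\textbf{Rate of convergence.} Bound~\eqref{eq:strong} controls the full residual, and hence the loss, by Prop.~\ref{prop:avg}. The input $h_{k-1}$ is what allows this step. The order $\sqrt B\,k^{-1/4}$ is the optimal dimension-free rate for regression~\cite{shamir}, and $B$ need not be known.

\textbf{Greedy step.} Its errors also enter the loss with a linear horizon factor. They can be kept small with few networks, using the logarithmic method~\cite{bentley}. Store $\Psi_k$ as a weighted sum of networks with values in $[-1,1]$. At step $k$, add a network of weight $1$ fitted to $q_k$. Whenever two networks have the same weight $m$, replace them by one of weight $2m$ fitted to their mean.

Suppose that each fit has error at most $\varepsilon'$ in $\|\cdot\|_+$. A fit of weight $2^\ell$ contributes at most $2^\ell\varepsilon'$ to $\sum_j\|\xi_j\|_+$, and it occurs at most $k/2^\ell$ times. Hence $\varepsilon'_k\le(1+\log_2k)\,\varepsilon'$, with at most $1+\log_2k$ stored networks and two fits per step on average.

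\paragraph{Universal consistency.}
Call $\phi$ \emph{universal} if the functions $w^\top\phi$ are dense in $L^1(m)$ for every probability measure $m$ on $\X$. For $\s\subseteq\R^n$, a Gaussian kernel of any bandwidth, with one copy per action, is universal~\cite[Thm.~4.63]{steinwart}. We now also let the agent collect its own data. The proof is in Appx.~\ref{app:universal}.

\begin{theorem}\label{thm:universal}
Assume that all the laws $P(\cdot|x)$ have densities with respect to a common probability measure. Consider scheme~\eqref{eq:actor} with critic~\eqref{eq:neural}, a universal $\phi$, and $\psi_k=h_{k-1}\phi$. Let the data be generated in either of the following ways:
\begin{enumerate}
\item[(a)] $x_k\sim\mu$, where $d_\pi\ll\mu$ for the uniform policy $\pi$;
\item[(b)] $s_k$ is drawn from the state marginal of $d_{b_k}$, where $b_k\propto\exp(h_{k-1}/\tau)$, and $a_k$ is uniform.
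\end{enumerate}
Then $J(\pi_k)\to J(\pi_*)$ almost surely, for all $\eta>0$, $\lambda\ge0$ and $\tau>0$.
\end{theorem}

The rewards and the densities only need to be measurable. The step size, the bandwidth and the temperatures stay constant. In case (b), where $s_k$ is obtained by running $b_k$ for a geometric time, there is no coverage assumption either.

\paragraph{Related work.}
The closest guarantee for control is that of Chen et al.~\cite{chen}. It is in supremum norm and needs no projection. However, it uses nested loops and a step size of order at most $(1-\gamma)^2$ times the smallest eigenvalue of $\Sigma$, and it degrades polynomially with that eigenvalue. It bounds the distance to $q_*$, so the usual conversion to a greedy policy makes the horizon factor quadratic. Target updates remain a main tool in recent work~\cite{lee}. Without them, analyses of neural critics assume a condition like that of~\cite{melo}, as in~\cite{xu}, or concern policy evaluation, as in~\cite{settai}. Online kernel smoothing converges to a smoothed fixed point~\cite{wang}.

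For MD-VI, Kozuno et al.~\cite{kozuno} control the errors in the tabular case with a generative model, where they are martingale differences. The greedy step has been made exact by reparameterization~\cite{munchausen} or by storing a window of past critics~\cite{staq}.

Our proofs borrow from online learning. The key inequality~\eqref{eq:blackwell} is an approachability condition in the sense of Blackwell~\cite{blackwell}, as in herding~\cite{welling}. Flammarion and Bach~\cite{flammarion} analyze constant-step dual averaging in the $\Sigma^{-1}$ norm for a fixed least-squares problem. Lemma~\ref{lem:linear} obtains the same rate for targets that move arbitrarily. Lemma~\ref{lem:weights} is a form of the gradient equilibrium of Angelopoulos et al.~\cite{angelopoulos}. It controls only correlations with the features, and our contribution there is the passage to the full norm.

\paragraph{Limitations of our analysis.}
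In Thm.~\ref{thm:linear}, a small $\varepsilon_k$ requires the targets to stay near $\F$. For a general linear MDP this calls for the set $\Theta$ given above, and projecting on it is a convex quadratic program. Our horizon exponent is $4$, while $3$ is possible in the tabular case~\cite{kozuno}. Thm.~\ref{thm:neural} tolerates learned features, but its approximation term credits only the fixed ones. Thm.~\ref{thm:universal} gives no rate. We report no experiments.

\section{A separating example}

One may ask whether saturation alone would suffice, perhaps with averaged iterates. It does not. The example is built in Appx.~\ref{app:fail}.

\begin{prop}\label{prop:fail}
There are a deterministic linear MDP with four states and $\gamma=0.9$, a law $\mu$ of full support, a set $\Theta\subset\R^5$ for which $\varepsilon_k=0$, and constants $\eta_0,p_0,\Delta>0$, such that the following holds almost surely for critic~\eqref{eq:linear} with any $\eta\le\eta_0$.
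\begin{enumerate}
\item[(i)] With the Q-learning backup $v_k=\max_aq_k$, the policy greedy for $\frac1k\sum_{j\le k}q_j$ has loss $\Delta$ for all large $k$. The policy greedy for $q_k$ has loss $\Delta$ on a positive fraction of the steps.
\item[(ii)] With scheme~\eqref{eq:actor} and any $\lambda\ge0$, $J(\pi_k)\to J(\pi_*)$. Yet $\|q_k-q_*\|_\infty\ge\frac12$ on an asymptotic fraction at least $p_0$ of the steps.
\end{enumerate}
\end{prop}

In both cases the critic oscillates with an amplitude that does not shrink with $\eta$. Q-learning takes a maximum at every step, which turns the oscillation into a lasting overestimation. The regularized backups sum to a single soft maximum of $\Psi_k$, in which the oscillation has cancelled.

\section{Conclusion}

The errors of a saturated semi-gradient critic cancel over time, whatever its step size and however its targets move. KL regularization needs nothing more. Together, these facts give off-policy control without a target network, at the rate of a single regression and with a loss linear in the horizon. The cancellation persists with neural critics and an approximate greedy step. The main open question is to obtain bounds that improve when the hidden layers learn better features.

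\appendix

\paragraph{Content.} Appx.~\ref{app:proofs} proves Prop.~\ref{prop:avg} and the three theorems. Appx.~\ref{app:fail} builds the example of Prop.~\ref{prop:fail}.

\section{Proofs of Theoretical Results}\label{app:proofs}

We use three standard facts about the soft maximum. With $\pi\propto\exp(\Psi/\lambda)$, and state by state,
\begin{equation}\label{eq:W}
W(0)=0,\quad|W(\Psi)-W(\Psi')|\le\max_a|\Psi-\Psi'|,\quad\max_a\Psi-\lambda\ln|\A|\le W(\Psi)\le\langle\pi,\Psi\rangle .
\end{equation}
The last inequality holds because $W(\Psi)=\langle\pi,\Psi\rangle-\lambda\kl(\pi\|\pi_0)$.

\subsection{Proof of Proposition~\ref{prop:avg}}\label{app:prop}

By~\eqref{eq:closed}, $\sum_{j\le k}v_j=W(\Psi_k)$. Hence $D_k=kr+\gamma PW(\Psi_k)-\Psi_k=k\rho_k$.

Let $V=W(\Psi_k)/k$. Every policy satisfies $\E_{d_\pi}[r]=(1-\gamma)J(\pi)$ and $\gamma\E_{d_\pi}[PV]=\E_{d_\pi}[V]-(1-\gamma)\E_{\nu_0}[V]$. So
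\[
\E_{d_\pi}[\rho_k]=(1-\gamma)\big(J(\pi)-\E_{\nu_0}[V]\big)+\E_{d_\pi}[V-h_k].
\]
By~\eqref{eq:W}, the last term is at least $-\lambda\ln|\A|/k$ for $\pi=\pi_*$, and at most $0$ for $\pi=\pi_k$. Subtracting the two identities gives the first inequality. The second follows from Cauchy--Schwarz. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\paragraph{Sketch of proof.}
The vector $z_k$ is a noisy version of $\E_\mu[D_k\phi]$, so we measure it in the norm of $\Sigma^{-1}$. In that norm the factor $\Sigma$ in the mean update disappears. What remains is a Euclidean inner product, which the projection bounds for every target in $\F$. The algorithm never needs to know $\Sigma$.

\paragraph{Proof.}
Since $\rho_k=D_k/k$, the theorem is a special case of the following lemma.

\begin{lemma}\label{lem:linear}
Run critic~\eqref{eq:linear} with any functions $v_k$ that satisfy $|v_k|\le1$ and are determined before $x_k$. Then $(\E\|D_k/k\|_\mu^2)^{1/2}$ is at most the right-hand side of Thm.~\ref{thm:linear}.
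\end{lemma}

\begin{proof}
Fix $\alpha>0$. Let $A=(\Sigma+\alpha I)^{-1}$ and $\|z\|_A^2=z^\top Az$. Since $|\hat\delta_k|\le2$,
\begin{equation}\label{eq:moments}
\E_{k-1}[\hat\delta_k\phi(x_k)]=\E_\mu[\delta_k\phi],\qquad\E_{k-1}\|\hat\delta_k\phi(x_k)\|_A^2\le4\N(\alpha).
\end{equation}
Write $y_k=w_k^\top\phi+f_k$ with $w_k\in\Theta$ and $\|f_k\|_\mu=e_k$. Then $\E_\mu[\delta_k\phi]=\Sigma(w_k-\theta_k)+\E_\mu[f_k\phi]$.

\emph{Step 1: the drift of $z_k$.} Put $z=z_{k-1}$. As $A\Sigma=I-\alpha A$,
\[
z^\top A\,\E_\mu[\delta_k\phi]=z^\top(w_k-\theta_k)-\alpha z^\top A(w_k-\theta_k)+\langle z^\top A\phi,f_k\rangle_\mu .
\]
The point $\theta_k$ is the projection of $\eta z$ on $\Theta$, so $(\eta z-\theta_k)^\top(w_k-\theta_k)\le0$. This bounds the first term:
\begin{equation}\label{eq:blackwell}
z^\top(w_k-\theta_k)\le\frac{\theta_k^\top(w_k-\theta_k)}{\eta}\le\frac{\|w_k\|^2}{4\eta}\le\frac{B^2}{4\eta}.
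\end{equation}
The second term is at most $2B\sqrt\alpha\,\|z\|_A$, because $A\preceq I/\alpha$. The third is at most $e_k\|z\|_A$, because $A\Sigma A\preceq A$. With $c=\frac{B^2}{2\eta}+4\N(\alpha)$, we obtain
\[
\E_{k-1}\|z_k\|_A^2\le\|z_{k-1}\|_A^2+2(2B\sqrt\alpha+e_k)\|z_{k-1}\|_A+c .
\]

\emph{Step 2: the size of $z_k$.} Let $a_k=(\E\|z_k\|_A^2)^{1/2}$, $b_k=2B\sqrt\alpha+(\E e_k^2)^{1/2}$ and $S_k=b_1+\dots+b_k$. Taking expectations and using Cauchy--Schwarz gives $a_k^2\le(a_{k-1}+b_k)^2+c$. By induction,
\[
a_k^2\le\big(S_k+\sqrt{(k-1)c}\big)^2+c\le\big(S_k+\sqrt{kc}\big)^2 .
\]
By~\eqref{eq:moments}, $z_k-\E_\mu[D_k\phi]$ is a martingale whose squared $A$-norm has mean at most $4k\N(\alpha)$. Therefore
\[
\big(\E\|\E_\mu[D_k\phi]\|_A^2\big)^{1/2}\le S_k+\sqrt{kc}+2\sqrt{k\N(\alpha)} .
\]

\emph{Step 3: back to functions.} For any $D\in L^2(\mu)$, minimizing a quadratic gives
\[
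\min_u\big(\|D-u^\top\phi\|_\mu^2+\alpha\|u\|^2\big)=\|D\|_\mu^2-\|\E_\mu[D\phi]\|_A^2 .
\]
Take $D=D_k$ and $u=\sum_{j\le k}(w_j-\theta_j)$. Then $D_k-u^\top\phi=\sum_{j\le k}f_j$ and $\|u\|\le2Bk$, so
\[
\|D_k\|_\mu\le\|\E_\mu[D_k\phi]\|_A+\sum_{j\le k}e_j+2Bk\sqrt\alpha .
\]
By Minkowski's inequality, $(\E\|D_k\|_\mu^2)^{1/2}\le2S_k+\sqrt{kc}+2\sqrt{k\N(\alpha)}$. To conclude, divide by $k$ and use $S_k/k=\varepsilon_k+2B\sqrt\alpha$ and $\sqrt c\le B/\sqrt{2\eta}+2\sqrt{\N(\alpha)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neural}}\label{app:neural}

\paragraph{Sketch of proof.}
The weights grow at most like $\sqrt k$, so on average the TD errors are uncorrelated with the inputs of the last layer. The accumulated error $D_{k-1}$ is a sum of targets minus $(k-1)h_{k-1}$. The targets are close to the span of $\phi$, and $h_{k-1}$ is itself an input. So new errors are nearly uncorrelated with $D_{k-1}$, and $\|D_k\|_\mu$ grows slowly.

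\paragraph{Proof.}
We state the first step for a varying data distribution, as Thm.~\ref{thm:universal} needs it.

\begin{lemma}\label{lem:weights}
Let $\mu_j$ be the conditional law of $x_j$ given the past, and let $G_n=\sum_{j\le n}\E_{\mu_j}[\delta_j\phi_j]$. With probability at least $1-p$, $\Gamma_k:=\max_{n\le k}\|G_n\|\le\kappa\sqrt k$.
\end{lemma}

\begin{proof}
For $|y|\le1$ and $t\in\R$, we have $t(y-\tanh t)\le|t|(1-\tanh|t|)\le2|t|e^{-2|t|}\le\frac12$. Apply this with $t=\theta_j^\top\phi_j(x_j)$ and $y=r_j+\gamma v_j(s_j')$. Since $\|\hat\delta_j\phi_j(x_j)\|^2\le12$,
\[
\|\theta_{j+1}\|^2\le\|\theta_j\|^2+\eta+12\eta^2,\qquad\text{so}\qquad\|\theta_{n+1}\|/\eta\le\sqrt{n(12+1/\eta)} .
\]
The process $M_n=\theta_{n+1}/\eta-G_n$ is a martingale with increments of norm at most $b=4\sqrt3$. In a Hilbert space, such a martingale satisfies $\Pr(\max_{n\le k}\|M_n\|\ge t)\le2e^{-t^2/(2kb^2)}$ \cite[Thm.~3.5]{pinelis}. Take $t=\sqrt{96k\ln(2/p)}$.
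\end{proof}

We work on this event, with $\mu_j=\mu$. The first two components of $G_n$ are
\[
G_n^\phi=\E_\mu[D_n\phi],\qquad G_n^h=\sum_{j\le n}\langle h_{j-1},\delta_j\rangle_\mu .
\]
Since $v_j=W(\Psi_j-\xi_j)-W(\Psi_{j-1})$, we have
\[
k\rho_k-D_k=\sum_{j\le k}\Big(\gamma P\big(W(\Psi_j)-W(\Psi_j-\xi_j)\big)-\xi_j\Big).
\]
By~\eqref{eq:W}, this implies
\begin{equation}\label{eq:gap}
\|\rho_k-D_k/k\|_\mu\le\varepsilon_k'.
\end{equation}
Together with $\|G_k^\phi\|\le\kappa\sqrt k$ and $\|\phi\|\le1$, this proves~\eqref{eq:pbe}.

Now fix $B$. Let $w_j$ attain the minimum in $\varepsilon_k^B$, and put $f_j=y_j-w_j^\top\phi+\xi_j$. Then $\sum_{j\le k}\|f_j\|_\mu\le k(\varepsilon_k^B+\varepsilon_k')$, and
\[
D_{i-1}=\sum_{1\le j<i}\big(w_j^\top\phi+f_j-h_{i-1}\big).
\]
Take the inner product with $\delta_i$, sum over $i\le n$, and exchange the two sums:
\[
\sum_{i\le n}\langle D_{i-1},\delta_i\rangle_\mu=\sum_{1\le j<n}\Big(w_j^\top(G_n^\phi-G_j^\phi)+\langle f_j,D_n-D_j\rangle_\mu-(G_n^h-G_j^h)\Big).
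\]
Let $D_*=\max_{n\le k}\|D_n\|_\mu$. Since $\|D_n\|_\mu^2\le4n+2\sum_{i\le n}\langle D_{i-1},\delta_i\rangle_\mu$, we get
\[
D_*^2\le4k+4k(B+1)\Gamma_k+4k(\varepsilon_k^B+\varepsilon_k')D_*\le4\kappa(B+2)k^{3/2}+4k(\varepsilon_k^B+\varepsilon_k')D_* .
\]
Hence $D_*\le4k(\varepsilon_k^B+\varepsilon_k')+2\sqrt{\kappa(B+2)}\,k^{3/4}$. With~\eqref{eq:gap}, this proves~\eqref{eq:strong}. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\paragraph{Sketch of proof.}
A transition density confines the targets and the data distributions to compact sets. Universal features approximate such sets uniformly, with bounded weights. We can then repeat the previous argument on intervals over which the data distribution is nearly constant. The inputs $h_{k-1}\phi$ absorb the unknown density ratio.

\paragraph{Proof.}
Let $\mu_k$ be the conditional law of $x_k$, and let $\|\cdot\|_1$ denote the total variation norm.

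\emph{Step 1: coverage.} Let $m_t$ be the law of the state-action pair at time $t$ under the uniform policy. In case (b), we have $b_k\ge c/|\A|$ with $c=e^{-2/\tau}$, and we define $\mu=(1-c\gamma)\sum_t(c\gamma)^tm_t$. In both cases, $\mu_k\ge(1-\gamma)\mu$ and $m_t\ll\mu$ for all $t$.

Under any policy, the law at time $t$ is at most $|\A|^{t+1}m_t$. So for $0\le g\le2$ and any $T$, we have $\E_{d_\pi}[g]\le2\gamma^T+\sum_{t<T}|\A|^{t+1}\E_{m_t}[g]$. It follows that
\begin{equation}\label{eq:ui}
0\le g_n\le2\ \text{ and }\ \E_\mu[g_n]\to0\qquad\Longrightarrow\qquad\sup_\pi\E_{d_\pi}[g_n]\to0 .
\end{equation}
Since $|\rho_k|\le2$, Prop.~\ref{prop:avg} shows that it suffices to prove $\|D_k\|_\mu=o(k)$ almost surely.

\emph{Step 2: compactness.} Let $\nu$ be the dominating measure. The map $x\mapsto P(\cdot|x)$ is weakly measurable into the separable space $L^1(\nu)$, so it is a pointwise limit of simple maps, by Pettis' theorem. Thus there are kernels $P_n$, each taking finitely many values, with $\E_\mu\|P(\cdot|x)-P_n(\cdot|x)\|_1\to0$.

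Consider the convex set $\mathcal Y=\{r+\gamma Pv:|v|\le1\}$. Consider also the set of state marginals $(1-\gamma)\nu_0+\gamma\int P(\cdot|x)\,d_\pi(\mathrm dx)$ of the occupancy measures. Replacing $P$ by $P_n$ in these two formulas gives bounded finite-dimensional sets. The approximation is uniform: in $L^1(\mu)$ for the first set, and in total variation for the second, by~\eqref{eq:ui}. So both sets are totally bounded. Consequently, $\mathcal Y\cup\{1\}$ has a compact closure $\bar{\mathcal Y}$ in $L^1(\mu)$. Likewise, all the $\mu_k$ lie in a deterministic compact set $\mathcal M$ of probability measures $m\ge(1-\gamma)\mu$.

Fix $\epsilon\in(0,1)$. For $(m,y)\in\mathcal M\times\bar{\mathcal Y}$, the function $y\,\mathrm d\mu/\mathrm dm$ is in $L^1(m)$. By universality, there is a vector $u$ with
\begin{equation}\label{eq:approx}
\|y\,\mu-(u^\top\phi)\,m\|_1<\epsilon .
\end{equation}
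For fixed $u$, the left-hand side is continuous in $(m,y)$. So finitely many vectors serve all pairs. Let $B$ bound their norms.

\emph{Step 3: growth of $D_k$.} By Lemma~\ref{lem:weights} with $p=k^{-2}$ and Borel--Cantelli, $\Gamma_k=o(k)$ almost surely. Let $\bar y_n\in\mathcal Y$ be the average of $y_1,\dots,y_n$. Then
\[
\|D_k\|_\mu^2\le4k+2\sum_{2\le i\le k}(i-1)\langle\bar y_{i-1}-h_{i-1},\delta_i\rangle_\mu .
\]
Below, the constants in $O(\cdot)$ depend only on $\gamma$ and $\tau$. The indices with $i-1\le\epsilon k$ contribute $O(\epsilon k^2)$. Split the other indices into at most $N$ intervals, each of diameter at most $k/N$.

Consider one interval, with first index $j$. On it, $\bar y_{i-1}$ and $h_{i-1}$ move by at most $2/(\epsilon N)$ in supremum norm. The softmax is Lipschitz, and $\|d_b-d_{b'}\|_1\le(1-\gamma)^{-1}\sup_s\|b(\cdot|s)-b'(\cdot|s)\|_1$. Hence $\|\mu_i-\mu_j\|_1=O(1/(\epsilon N))$. Choose $u$ and $u'$ satisfying~\eqref{eq:approx} for the pairs $(\mu_j,\bar y_{j-1})$ and $(\mu_j,1)$. For $i$ in the interval,
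\[
\langle\bar y_{i-1}-h_{i-1},\delta_i\rangle_\mu=\E_{\mu_i}\big[(u^\top\phi-h_{i-1}\,u'^\top\phi)\,\delta_i\big]+O\Big(\epsilon+\frac{1+B}{\epsilon N}\Big).
\]
Since $\psi_i=h_{i-1}\phi$, the expectation equals $(u,0,-u')^\top(G_i-G_{i-1})$. Summation by parts over the interval gives $\|\sum_i(i-1)(G_i-G_{i-1})\|\le2k\Gamma_k$. Adding up the intervals,
\[
\frac{\|D_k\|_\mu^2}{k^2}=O\Big(\frac1k+\epsilon+\frac{1+B}{\epsilon N}+\frac{NB\,\Gamma_k}{k}\Big).
\]
Let $k\to\infty$, then $N\to\infty$, then $\epsilon\to0$. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

\paragraph{The MDP.}
There are four states $s_0,\dots,s_3$ and three actions $a_1,a_2,a_3$. The initial state is $s_0$. The state-action pairs fall into five types, and $\mu$ spreads mass $1/5$ uniformly over each type. The constant $\Delta\in(0,0.05)$ is chosen below.
\begin{center}
\begin{tabular}{clccc}
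\toprule
type & pairs & next state & reward & features\\
\midrule
1 & $(s_1,a_1)$ & $s_2$ & $0.05$ & $(1,0,0,0,0)$\\
2 & $(s_1,a_2)$, $(s_2,\cdot)$ & $s_2$ & $0.05$ & $(2,1,0,0,0)$\\
3 & $(s_1,a_3)$, $(s_3,\cdot)$ & $s_3$ & $0.05$ & $(0,0,1,0,0)$\\
4 & $(s_0,a_1)$ & $s_1$ & $0.05$ & $(0,0,0,1,0)$\\
5 & $(s_0,a_2)$, $(s_0,a_3)$ & $s_3$ & $0.05+\Delta$ & $(0,0,0,0,1)$\\
\bottomrule
\end{tabular}
\end{center}
We write $q^{(i)}$ for the value of $q$ on type $i$. Then $q_*^{(i)}=\frac12$ for $i\le4$, and $q_*^{(5)}=\frac12+\Delta$. Playing $a_1$ in $s_0$ loses $\Delta$.

Let $\Theta=\{\theta:\max_x|\theta^\top\phi(x)|\le1\}$. It is the product of a parallelogram in the first two coordinates and of $[-1,1]^3$, so the projection acts separately on the factors. Every target depends only on the type and is bounded by $1$, so it belongs to $\F$.

For both backups, Lemma~\ref{lem:linear} gives $\E\|D_k/k\|_\mu^2=O(1/k)$. By Borel--Cantelli along the squares, and since $|D_k-D_{k-1}|\le2$, we have $D_k/k\to0$ almost surely. With Prop.~\ref{prop:avg}, this proves the convergence in (ii).

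\paragraph{The critic oscillates.}
Both backups give $v_k(s_2)=q_k^{(2)}$, so the first two coordinates evolve in the same way under both. Let $u_k$ be the first two coordinates of $\eta z_k$, minus $(\frac12,-\frac12)$. Define $\tilde u_k$ in the same way from $\theta_{k+1}$. Note that $u_0\neq0$.

If $\tilde u_{k-1}=(a,b)$, then $\hat\delta_k=0.8a+0.9b$ on type 1, and $\hat\delta_k=-0.2a-0.1b$ on type 2. Hence
\[
\E_{k-1}[u_k-u_{k-1}]=\frac\eta5M\tilde u_{k-1},\qquad M=\begin{pmatrix}0.4&0.7\\-0.2&-0.1\end{pmatrix}.
\]
Let $Q=\left(\begin{smallmatrix}4&5\\5&14\end{smallmatrix}\right)$ and $|u|^2=u^\top Qu$. The matrix $Q$ is positive definite and $Q(M-0.15I)$ is antisymmetric, so $u^\top QMu=0.15|u|^2$. The projection is nonexpansive and fixes $(\frac12,-\frac12)$. So there is an absolute constant $L\ge1$ with $|u_k-u_{k-1}|\le L\eta|u_{k-1}|$. Set $\eta_0=1/(200L^2)$.

Call step $k$ \emph{saturated} if $\tilde u_{k-1}\ne u_{k-1}$. At every step, $\ln|u_k|$ changes by at most $2L\eta$. In the geometry of $Q$, the Hessian of $\ln|u|$ has norm $1/|u|^2$. So at an unsaturated step, Taylor's formula gives
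\[
\E_{k-1}\big[\ln|u_k|-\ln|u_{k-1}|\big]\ge0.03\eta-2L^2\eta^2\ge0.02\eta .
\]
The TD errors are bounded, so $\ln|u_k|\le O(\ln k)$. Let $p_k$ be the fraction of saturated steps up to $k$. The strong law for martingales with bounded increments gives $0.02(1-p_k)-2Lp_k\le o(1)$. Thus, almost surely,
\[
\liminf_kp_k\ge p_0:=\frac1{1+100L}.
\]
At a saturated step, $q_k^{(1)}$ or $q_k^{(2)}$ equals $\pm1$, and so differs from $\frac12$ by at least $\frac12$. This completes (ii).

\paragraph{Q-learning overestimates.}
Set $\Delta=p_0/10$, and let bars denote averages over the first $k$ steps. From $D_k/k\to0$ we get $\bar q^{(2)}\to\frac12$, and then $\bar q^{(1)}\to\frac12$. Each sample of type 3 moves $q_k^{(3)}$ a fraction $0.1\eta$ of the way to $\frac12$. So $q_k^{(3)}\to\frac12$, and therefore $\bar q^{(5)}\to\frac12+\Delta$. With the Q-learning backup,
\[
v_k(s_1)-\tfrac12\ge\tfrac12\Big(\big(q_k^{(1)}-\tfrac12\big)^++\big(q_k^{(2)}-\tfrac12\big)^+\Big)-\big|q_k^{(3)}-\tfrac12\big| .
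\]
For a sequence whose average tends to zero, the average of the positive parts is half that of the absolute values, up to $o(1)$. Hence $\liminf\bar v(s_1)\ge\frac12+p_0/8$. Using $D_k/k\to0$ on type 4,
\[
\liminf_k\big(\bar q^{(4)}-\bar q^{(5)}\big)\ge\frac{0.9\,p_0}{8}-\frac{p_0}{10}=\frac{p_0}{80}>0 .
\]
So the policy greedy for $\bar q$ plays $a_1$ in $s_0$ for all large $k$. Since $q_k^{(4)}-q_k^{(5)}\le2$, the policy greedy for $q_k$ does so on an asymptotic fraction at least $p_0/160$ of the steps. This proves (i). \qed

\end{document}
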